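# Adaptive Bayesian estimation of arbitrary monotone functions using a log-Gaussian derivative

Claude

*Autonomous unpublished manuscript*

**Summary.** A monotone regression function can be given a prior by modelling the logarithm of its derivative as a Wiener process with unknown scale. Every draw from this prior is strictly increasing and continuously differentiable. The paper studies the posterior for an equally spaced design, normal errors and a heavy-tailed prior on the scale, such as the half-Cauchy distribution. The posterior is shown to converge in root-mean-square error at the minimax rate $n^{-1/3}$, with no logarithmic factor, uniformly over all monotone functions with a given bound. The same posterior attains the rate $\{k\log(n)/n\}^{1/2}$ at bounded monotone step functions with $k$ levels. It also attains the minimax rate $n^{-s/(2s+1)}$ at functions of smoothness $1<s\leqslant2$ whose derivative is bounded away from 0. Mixing with an integrated Wiener process extends the last result to any prescribed bounded range of $s$. Two lower bounds are given. If the scale is bounded, the rate at a single step is only $n^{-1/4}$. If only integrated Wiener processes are used, the worst case rate is exactly $\{\log(n)/n\}^{1/3}$.

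*Keywords*: Adaptive estimation; Gaussian process priors; Isotonic regression; Minimax rates; Posterior contraction

## 1. Introduction

An analyst who knows that a relationship is monotone seldom knows whether it is smooth. A dose–response curve may be flat below a threshold, and demand may drop abruptly at a particular price. Isotonic regression handles such features well but gains nothing from smoothness, whereas a smoothing spline has the opposite properties. One would like a single model that does as well as whichever method suits the data.

Ramsay (1998) represented a smooth increasing function through the logarithm of its derivative, which is unconstrained. Shively *et al.* (2009) placed a Wiener process prior on that logarithm, so that
$$f(x)=\alpha+\int_0^x\exp\{\beta+\tau W(t)\}\,\mathrm dt. \tag{1}$$
They studied consistency at continuous functions and did not obtain rates. Because model (1) forces $f'>0$, they also developed a second prior, with mass on the boundary of the constraint set, for functions with flat portions. Neelon and Dunson (2004) used point masses for the same purpose, and Holmes and Heard (2003) used a prior on step functions. Later theory has given further reasons to distrust Gaussian processes here. Truncated normal priors shift mass away from flat functions (Zhou *et al.*, 2024), and Gaussian priors are polynomially suboptimal for spatially inhomogeneous functions (Agapiou and Wang, 2024).

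There are three benchmarks. Over all bounded monotone functions the minimax rate is $n^{-1/3}$, which isotonic regression attains (Zhang, 2002). At a step function with $k$ levels isotonic regression has squared error of order at most $k\log(\mathrm en/k)/n$ (Chatterjee *et al.*, 2015; Bellec, 2018), which is within a logarithmic factor of the optimum (Gao *et al.*, 2020). For functions of smoothness $s$ the minimax rate is $n^{-s/(2s+1)}$ (Stone, 1982).

Existing Bayesian results reach the first two benchmarks by building discreteness into the prior. Salomond (2014) treated mixture priors for monotone densities. Han (2021) proved an oracle inequality, with a logarithmic factor, for priors on step functions, and Kim and Mak (2026) gave a minimax contraction result for a spike-and-slab basis prior. Chakraborty and Ghosal (2021) obtained the rate $n^{-1/3}$ in $L_1$ by projecting a posterior on step functions. For smooth functions, Lin and Dunson (2014) obtained rates by projecting Gaussian processes. We know of no prior that has been shown to meet all three benchmarks.

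We show that model (1) meets all three once $\tau$ is given a heavy-tailed prior. The design is equally spaced, the errors are normal, and the third benchmark is met for $1<s\leqslant2$ and derivatives bounded away from 0. No point masses, knots or projections are needed. A flat portion only requires the log-derivative to stay *below* a level, and a jump only requires a brief excursion. When $\tau$ is a suitable power of $n$, each such feature costs a power of $n$ in prior probability, as it would under a variable selection prior.

The absence of a logarithm from the rate $n^{-1/3}$ has a separate explanation. Spreading a jump of height $b$ over a width $h$ adds about $b^2h$ to the squared error and, for the Wiener process, about $1/(\tau^2h)$ to the negative log-prior. If $bh$ is held constant, both costs are proportional to $b$. They therefore sum to a multiple of the total increase of the function, however that increase is arranged. For integrated Wiener processes this balance fails, and we prove that a logarithm is then unavoidable.

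Section 2 gives the model and states the results. Section 3 bounds the prior mass near a monotone function, Section 4 derives the rates and Section 5 proves the lower bounds. An approximation lemma is proved in Appendix A.

## 2. Constrained estimation using a log-Gaussian derivative

### 2.1. The model

Let
$$y_i=f_0(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\ldots,n,$$
where the $\varepsilon_i$ are independent $N(0,\sigma_0^2)$ variables. Write $\|g\|_n^2=n^{-1}\sum g(x_i)^2$, and let $k(g)$ be the number of distinct values of $g$ at the design points.

Let $\mathcal F(B)$ be the class of all non-decreasing functions on $[0,1]$ with $|f_0|\leqslant B$. No continuity is assumed. For $s>1$, let $\mathcal S(s,B)$ consist of those $f_0\in\mathcal F(B)$ for which $w_0=\log(f_0')$ has Hölder norm of order $s-1$ at most $B$. That is, if $l$ is the largest integer strictly below $s-1$, the derivatives of $w_0$ of orders $0,\ldots,l$ are bounded by $B$ and $|w_0^{(l)}(x)-w_0^{(l)}(x')|\leqslant B|x-x'|^{s-1-l}$.

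### 2.2. Prior distributions

Let $W_1=W$ be a standard Wiener process. For $m\geqslant2$ put $W_m(x)=\int_0^x\{\zeta_m+W_{m-1}(t)\}\,\mathrm dt$, where the $\zeta_m$ are standard normal. The prior on $f$ is
$$f(x)=\alpha+\int_0^x\exp\{w(t)\}\,\mathrm dt,\qquad w=\beta+\tau W_m .$$

All components are independent, and their distributions do not depend on $n$. The priors on $\alpha$ and $\beta$ are normal. The order $m$ has positive probability at each point of a finite set $\mathcal M$ of positive integers, with largest element $\bar m$. Model (1) is the case $\mathcal M=\{1\}$. The error standard deviation $\sigma$ is either known or has a proper prior whose density is positive and continuous near $\sigma_0$. Finally, $\tau$ has a probability density satisfying
$$p(\tau)\geqslant c_0\min(\tau,1/\tau)^{\nu},\qquad\tau>0, \tag{2}$$
for some $c_0,\nu>0$. The half-Cauchy density is an example. We write $\Pi$ for the prior and $\Pi_{m,\tau}$ for the prior given $m$ and $\tau$.

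### 2.3. Rates of convergence

We say that the posterior *has rate $r_n$* over a class if
$$E(\|f-f_0\|_n^2\mid y)=O_P(r_n^2)$$
uniformly for $f_0$ in the class, where $r_n$ may depend on $f_0$. This implies posterior contraction at rate $r_n$. By Jensen's inequality it also gives that rate for the posterior mean.

*Theorem 1.* For the model and priors of Sections 2.1 and 2.2, the following statements hold for every $B>0$.

(a) If $1\in\mathcal M$, the posterior has rate $n^{-1/3}$ over $\mathcal F(B)$.

(b) The posterior has rate $r_n(f_0)$ over $\mathcal F(B)$, where
$$r_n(f_0)^2=\min_{g\ \text{non-decreasing}}\Big\{\|g-f_0\|_n^2+\frac{k(g)\log(n)}{n}\Big\}.$$

(c) For $1<s\leqslant\bar m+1$, the posterior has rate $n^{-s/(2s+1)}$ over $\mathcal S(s,B)$.

The prior involves none of $B$, $k$ and $s$. When $1\in\mathcal M$, the factor $\log(n)$ in part (b) can be replaced by $\log\{\mathrm en/k(g)\}$, since part (a) covers $k(g)>n^{1/3}$. The posterior then matches both of the risk bounds for isotonic regression quoted in Section 1.

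Rounding $f_0$ to multiples of $\{\log(n)/n\}^{1/3}$ shows that the rate in part (b) is never of larger order than $\{\log(n)/n\}^{1/3}$. Without the Wiener process this cannot be improved.

*Theorem 2.* In the setting of theorem 1, suppose that $1\notin\mathcal M$. There are $c>0$ and $f_{0,n}\in\mathcal F(\bar m+1)$ such that, in probability under $f_{0,n}$,
$$\Pi[\|f-f_{0,n}\|_n\leqslant c\{\log(n)/n\}^{1/3}\mid y]\to0 .$$

Shively *et al.* (2009) gave $\tau^2$ a flat prior on $[0,10^3]$. Any such truncation costs a power of $n$.

*Theorem 3.* Let $\mathcal M=\{1\}$ and, in place of condition (2), let $\tau$ have any fixed prior on a bounded interval $(0,\tau_1]$. Then the posterior has rate $n^{-1/4}$ over $\mathcal F(B)$. For $f_0(x)=1(x>\frac12)$ there is $c>0$ such that $\Pi(\|f-f_0\|_n\leqslant cn^{-1/4}\mid y)\to0$ in probability.

As an illustration, take model (1) with a half-Cauchy prior on $\tau$ and the test functions of Shively *et al.* (2009). Theorem 1 gives the rate $\{\log(n)/n\}^{1/2}$ for their flat and step functions, and $n^{-2/5}$ for their linear, exponential and logistic functions. Their sinusoidal function has a derivative that vanishes at two points, so part (c) does not apply and we obtain $n^{-1/3}$. The theorems concern the exact prior rather than a discretization of it, and they make no claim about the coverage of credible sets.

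## 3. Prior mass near a monotone function

By rescaling we take $\sigma_0=1$. Throughout, $n$ is large, and $c$ and $C$ are positive constants that may change from line to line and depend only on $B$, $s$ and the prior. The symbol $\asymp$ denotes equality up to such constants. Put $a=m-\frac12$ and $\mathcal B(\rho)=\{f:\|f-f_0\|_n\leqslant\rho\}$.

### 3.1. Adjusting the increments

The Cameron–Martin norm of $W_m$, defined for functions with $v(0)=0$, is
$$\|v\|_H^2=\sum_{l=1}^{m-1}v^{(l)}(0)^2+\int_0^1(v^{(m)})^2 .$$
We use three known facts.

(G1) For a symmetric set $E$, $\mathrm{pr}(W_m\in v+E)\geqslant\exp(-\|v\|_H^2/2)\,\mathrm{pr}(W_m\in E)$ (Ghosal and van der Vaart (2017), chapter 11).

(G2) For $t>0$, $\mathrm{pr}(\|W_m\|_\infty\leqslant t)\geqslant\exp\{-C(1+t^{-1/a})\}$. This is the small ball bound for integrated Brownian motion (Chen and Li, 2003). The polynomial part of $W_m$ costs only a power of $t$.

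(G3) Under a centred Gaussian measure, the probability of a finite intersection of closed symmetric convex sets is at least the product of their probabilities (Royen, 2014).

Uniform control of $w$ is too crude for our purposes, because errors accumulate when $\exp(w)$ is integrated. We therefore control $w$ roughly and then correct each increment of $f$ with one Gaussian co-ordinate.

Let $\psi(x)$ be the positive multiple of $x^m(1-x)^m$ on $[0,1]$ with $\int(\psi^{(m)})^2=1$, extended by 0. Let $I_1,\ldots,I_N\subset[0,1]$ be intervals with disjoint interiors and lengths $h_j$. The functions $\psi_j(x)=h_j^a\psi\{(x-\inf I_j)/h_j\}$ are orthonormal for $\|\cdot\|_H$. Put
$$u_j(w)=\log\Big\{\int_{I_j}\exp(w)\Big\},\qquad w^z=w+\tau\sum_jz_j\psi_j .$$
The quantity $u_j(w^z)$ depends on $z$ only through $z_j$. It is an increasing bijection of the real line in that variable, with derivative at most $C\tau h_j^a$.

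*Lemma 1.* Let $A\geqslant\max(N,1)$, and let $E\subset C[0,1]$ and $D\subset\mathbb R^N$ be Borel sets with $\Pi_{m,\tau}(w\in E)\geqslant\exp(-A)$. Suppose that $|z|^2\leqslant A$ whenever $w\in E$ and $u(w^z)\in D$. Then, with $\Pi_{m,\tau}$-probability at least
$$\exp(-CA)\,\mathrm{vol}(D)\prod_j(\tau h_j^a)^{-1},$$
we have $u(w)\in D$ and $w=\tilde w^z$ for some $\tilde w\in E$ and some $z$.

*Proof.* Put $Z_j=\int\psi_j^{(m)}\,\mathrm dW$ and write $w=R^Z$. Then $Z$ is standard normal and independent of the process $R$. By Markov's inequality for $\exp(|Z|^2/4)$,
$$\mathrm{pr}(|Z|^2>12A)\leqslant2^{N/2}\exp(-3A)\leqslant\tfrac12\exp(-A).$$
Hence, with probability at least $\frac12\exp(-A)$, $R$ is such that $R^{z'}\in E$ for some $|z'|^2\leqslant12A$.

Fix such an $R$. By assumption the set $\{z:u(R^z)\in D\}$ lies within distance $\sqrt A$ of $z'$, so the normal density on it is at least $\exp(-CA)$. By the derivative bound, its volume is at least $\mathrm{vol}(D)/\prod(C\tau h_j^a)$. Integrating over $R$ gives the result. ∎

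To apply lemma 1 we need the size of $z_j$. Put $t=\tau h_j^az_j$ and $G(t)=u_j(w^z)-u_j(w)$. If $w$ oscillates by at most $K$ on $I_j$, then $G(t)$ is within $K$ of $\log\{\int_0^1\exp(t\psi)\}$. Jensen's inequality gives
$$G(t)\geqslant t\textstyle\int\psi-K. \tag{3}$$
Moreover, $|G(t)|\leqslant K$ confines $t$ to a bounded interval depending only on $K$, and on that interval $G'$ is bounded below. Thus
$$|G(t)|\leqslant K\quad\text{implies}\quad|t|\leqslant C_K|G(t)|. \tag{4}$$

We shall twice use the following set $D$. Given increments $\Delta_j>0$ and tolerances $\rho_j$, with $\rho_0=0$ and $\rho_{j-1}+\rho_j\leqslant\Delta_j/2$, let
$$D=\big\{\big(\log(\Delta_j+d_j-d_{j-1})\big)_{j=1}^N:\ |d_j|\leqslant\rho_j\text{ for }0\leqslant j\leqslant N\big\}. \tag{5}$$
The Jacobian of this parameterization is triangular, so $\mathrm{vol}(D)\geqslant\prod(\rho_j/\Delta_j)$. The errors $d_j-d_{j-1}$ telescope when the increments are summed.

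### 3.2. Arbitrary monotone functions

The next lemma, proved in Appendix A, covers the graph of $f_0$ by rectangles of comparable area whose shapes change gradually.

*Lemma 2.* Let $f_0\in\mathcal F(B)$ and $0<r\leqslant1$. There are points $0=t_0<\ldots<t_N=1$ and numbers $\phi_0,\ldots,\phi_N$ with the following properties, where $h_j=t_j-t_{j-1}$, $h_0=h_1$ and $b_j=r^2/h_j$:

(i) $\frac12\leqslant h_j/h_{j-1}\leqslant2$;

(ii) $\sum b_j\leqslant C$;

(iii) $\phi_j-\phi_{j-1}\asymp b_j$;

(iv) $|f_0-\phi_j|\leqslant Cb_j$ on $I_j=[t_{j-1},t_j]$.

*Proposition 1.* For $f_0\in\mathcal F(B)$, $n^{-1/2}\leqslant r\leqslant1$ and $\tau>0$,
$$\Pi_{1,\tau}\{\mathcal B(Cr)\}\geqslant\exp\{-C(\tau^2+\tau^{-2}r^{-2})\}.$$

*Proof.* Take the partition of lemma 2. Property (ii) gives $\sum h_j^{-1}\leqslant Cr^{-2}$. Hence $h_j\geqslant c/n$ and, by the Cauchy–Schwarz inequality, $N\leqslant C/r$. Let $A$ be a large multiple of $\tau^2+\tau^{-2}r^{-2}$, and note that this sum is at least $2/r$.

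Let $v$ be piecewise linear with $v(t_j)=\log(b_j/h_j)$. By property (i), $v$ changes by at most $\log(4)$ on each $I_j$. Therefore $\int(v')^2\leqslant Cr^{-2}$, and also $|v(0)|\leqslant C+2\log(1/r)$. The event $|\beta-v(0)|\leqslant1$ has probability at least $\exp(-C/r)$. By (G1) and (G2), the set $E=\{w:\|w-v\|_\infty\leqslant2\}$ has probability at least $\exp(-A)$.

Use the set (5) with $\Delta_j=\phi_j-\phi_{j-1}$ and $\rho_j=cb_j$ for $j\geqslant1$, so that $\mathrm{vol}(D)\geqslant c^N$. For $w\in E$, both $u_j(w)$ and the $j$th co-ordinate of any point of $D$ are within a constant of $\log(b_j)$. By result (4) the required corrections satisfy
$$|z|^2\leqslant C\tau^{-2}\sum h_j^{-1}\leqslant A.$$
Also $\prod(\tau h_j^{1/2})\leqslant\exp(\tau^2\sum h_j)=\exp(\tau^2)$. Lemma 1 shows that $u(w)\in D$ with probability at least $\exp(-CA)$.

Independently, $|\alpha-\phi_0|\leqslant r$ with probability at least $cr$. On both events $|f(t_j)-\phi_j|\leqslant r+Cb_j$ for all $j$. Monotonicity of $f$ then gives $|f-f_0|\leqslant r+Cb_j$ on $I_j$. Since $I_j$ contains at most $Cnh_j$ design points,
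$$\|f-f_0\|_n^2\leqslant2r^2+C\sum h_jb_j^2=2r^2+Cr^2\sum b_j\leqslant Cr^2 .\qquad∎$$

### 3.3. Step functions

*Proposition 2.* Let $g\in\mathcal F(B)$ and $k=k(g)$. Then
$$\Pi\{\max_i|f(x_i)-g(x_i)|\leqslant Cn^{-1/2}\}\geqslant n^{-Ck}.$$

*Proof.* Put $L=\log(n)$. Fix any $m\in\mathcal M$ and any $\tau$ with $L\leqslant\tau n^{-a}\leqslant2L$. By condition (2) this range has prior probability at least $n^{-C}$. Let $I_1,\ldots,I_{k-1}$ be the intervals $[x_i,x_{i+1}]$ across which $g$ increases. Let $T$ consist of their left end points together with 0, and put $d(x)=n^{-1}+\mathrm{dist}(x,T)$.

*Step 1: a weighted small ball bound.* We claim that
$$\mathrm{pr}\{|W_m(x)|\leqslant2^{-a-2}d(x)^a\text{ for all }x\in[0,1]\}\geqslant n^{-Ck}. \tag{6}$$
For each $t\in T$ impose the conditions
$$|W_m^{(l)}(t)|\leqslant cn^{-a}\quad(0\leqslant l<m),\qquad\sup_{|x-t|\leqslant\ell}|W(x)-W(t)|\leqslant c\ell^{1/2},$$
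the second for every $\ell=2^i/n$ with $0\leqslant i\leqslant\lceil\log_2(n)\rceil$. Each condition of the first kind has probability at least $cn^{-a}$. By scaling, each of the second kind has probability bounded away from 0. By (G3) they all hold with probability at least $n^{-Ck}$.

Given $x$, take the nearest $t\in T$ and the smallest such $\ell\geqslant|x-t|$, so that $\ell\leqslant2d(x)$. Taylor's formula gives $|W_m(x)|\leqslant3cn^{-a}+c\ell^a$. Taking $c$ small proves inequality (6).

*Step 2: pushing the path down.* Let $\chi$ be a smooth non-decreasing function that equals 0 on $(-\infty,\frac12]$ and 1 on $[1,\infty)$. Between consecutive points $t<t'$ of $T\cup\{2\}$ put
$$v(x)=n^{-a}\chi(nx)+\chi\{n(x-t)\}\,\chi\{n(t'-x)\}\Big\{\frac{(x-t)(t'-x)}{t'-t}\Big\}^a .$$
This function is smooth and non-negative, vanishes near 0, and satisfies $v\asymp d^a$ on $[1/n,1]$. Differentiation gives $|v^{(m)}|\leqslant Cd^{a-m}=Cd^{-1/2}$, so
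$$\|v\|_H^2\leqslant C\int_0^1d^{-1}\leqslant CkL.$$

Fix a large constant $K$. By (G1) and inequality (6), with probability at least $n^{-Ck}$ we have $|\beta|\leqslant1$ and $|W_m+Kv|\leqslant2^{-a-2}d^a$. Then $w$ belongs to the set $E$ defined by
$$w\leqslant1+L/2\ \text{ on }[0,1/n],\qquad w\leqslant-2L\ \text{ on }[1/n,1],\qquad w\geqslant-CL\ \text{ on each }I_j .$$

*Step 3: inserting the jumps.* Let $\Delta_j$ be the increase of $g$ across $I_j$, and let $D$ be the product of the intervals $[\log(\Delta_j+n^{-2}),\log(\Delta_j+2n^{-2})]$. Then $\mathrm{vol}(D)\geqslant(cn^{-2})^{k-1}$.

For $w\in E$ we have $-CL\leqslant u_j(w)\leqslant-3L$. To reach $D$, each $u_j$ must therefore be raised, by at most $CL$. The oscillation of $w$ on $I_j$ is at most $CL$, so inequality (3) gives $0\leqslant\tau n^{-a}z_j\leqslant CL$, that is, $0\leqslant z_j\leqslant C$. Lemma 1, with $A=CkL$, now yields an event of probability at least $n^{-Ck}$.

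On this event the increase of $f$ across $I_j$ is within $2n^{-2}$ of $\Delta_j$, and its total increase elsewhere is at most $3n^{-1/2}+n^{-2}$. It remains to require $|\alpha-g(x_1)|\leqslant n^{-1/2}$, which has probability at least $cn^{-1/2}$. ∎

### 3.4. Smooth functions

*Proposition 3.* Let $f_0\in\mathcal S(s,B)$ with $1<s\leqslant\bar m+1$, and let $r_n=n^{-s/(2s+1)}$. Then $\Pi\{\mathcal B(Cr_n)\}\geqslant\exp(-Cnr_n^2)$.

*Proof.* Take $m=\bar m$ and divide $[0,1]$ into $N=\lceil nr_n^2\rceil$ intervals $I_j$ of length $h=1/N$. Put $\eta=h^{s-1}$ and restrict $\tau$ to $\eta\leqslant\tau h^a\leqslant2\eta$, a range of probability at least $n^{-C}$.

Extend $w_0$ beyond $[0,1]$ and smooth it with a kernel of bandwidth $h$ and sufficiently high order. This gives $v$ with $\|v-w_0\|_\infty\leqslant C\eta$ and $\|v^{(l)}\|_\infty\leqslant C\eta h^{-m}$ for $l\leqslant m$. Hence $\|v-v(0)\|_H^2/\tau^2\leqslant CN$. Requiring $|\beta-v(0)|\leqslant\eta$ and using (G1) and (G2), we find that $E=\{w:\|w-w_0\|_\infty\leqslant C\eta\}$ has probability at least $\exp(-CN)$.

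Use the set (5), with $\Delta_j\asymp h$ the increments of $f_0$ and $\rho_j=c\eta h$ for $j\geqslant1$. Then $\mathrm{vol}(D)\geqslant(c\eta)^N$. Each $u_j$ must be changed by at most $C\eta$, so result (4) gives $|z_j|\leqslant C$. By lemma 1, with probability at least $\exp(-CN)$ we have both $u(w)\in D$ and $\|w-w_0\|_\infty\leqslant C\eta$.

Require also that $|\alpha-f_0(0)|\leqslant\eta h$. Then $|f-f_0|\leqslant C\eta h$ at the end points of the intervals, and $|f'-f_0'|\leqslant C\eta$ everywhere. Thus $\|f-f_0\|_\infty\leqslant Ch^s\leqslant Cr_n$. ∎

### 3.5. An upper bound

Under condition (2), large values of $\tau$ cannot be dismissed on the strength of their prior probability. We show instead that they rarely produce functions close to a strictly increasing $f_0$.

*Proposition 4.* Suppose that $f_0(x')-f_0(x)\geqslant\gamma(x'-x)$ for $0\leqslant x<x'\leqslant\frac12$, where $\gamma>0$. There is $C_1=C_1(\gamma,\bar m)$ such that, whenever $\max(C_1\rho,20/n)\leqslant\ell\leqslant\frac14$,
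$$\Pi_{m,\tau}\{\mathcal B(\rho)\}\leqslant\Big(\frac{C_1\rho}{\tau\ell^{m+1/2}}\Big)^{1/(8\ell)} .$$

*Proof.* Constants in this proof may depend on $\gamma$. Place $J\geqslant1/(4\ell)$ consecutive cells of length $\ell$ in $[0,\frac12]$. Divide a cell into five equal parts, and let $A_i(f)$ be the average of $f$ over the design points in the $i$th part. Define
$$\Gamma(f)=\log\{A_5(f)-A_4(f)\}-\log\{A_2(f)-A_1(f)\}.$$

If $f\in\mathcal B(\rho)$, then in at least half of the cells the sum of squared errors is at most $2n\rho^2/J$, and so $|A_i(f)-A_i(f_0)|\leqslant C\rho$. Both differences in $\Gamma(f_0)$ are at least $\gamma\ell/10$. For $C_1$ large, these cells therefore satisfy
$$|\Gamma(f)-\Gamma(f_0)|\leqslant C\rho/\ell. \tag{7}$$

Consider the cell $[t,t+\ell]$ and put $Z=\ell^{-1/2}\{W(t+\ell)-W(t)\}$. Condition on $\alpha$, $\beta$, the $\zeta_l$, the path of $W$ up to $t$ and its bridge over the cell. Then $Z$ is standard normal, and on the cell $w(x)$ is a fixed function plus $\tau Z\ell^{-1/2}(x-t)^m/m!$.

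The differences $A_5-A_4$ and $A_2-A_1$ are integrals of $\exp(w)$ against non-negative weights. These weights are supported on the last two fifths and the first two fifths of the cell respectively. Hence
$$\partial\Gamma/\partial Z\geqslant\tau\ell^a\{(3/5)^m-(2/5)^m\}/m!,$$
and inequality (7) has conditional probability at most $p=C\rho/(\tau\ell^{m+1/2})$. The conditioning determines the outcome in all earlier cells. If $4p\leqslant1$, a union bound over sets of cells gives $\Pi_{m,\tau}\{\mathcal B(\rho)\}\leqslant2^Jp^{J/2}\leqslant(4p)^{1/(8\ell)}$. If $4p>1$, the last bound is trivial. ∎

## 4. Asymptotic properties of the posterior

Write $e=f-f_0$, $|e|^2=n\|e\|_n^2$ and $\langle\varepsilon,e\rangle=\sum\varepsilon_ie(x_i)$. The log-likelihood ratio at the true variance is
$$\lambda(f)=\langle\varepsilon,e\rangle-|e|^2/2 .$$
'With high probability' means with probability tending to 1, uniformly over the class under consideration.

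### 4.1. Bounds on the likelihood

For a block $J$ of consecutive design points, let $Q(J)$ be the supremum of $\sum_{i\in J}\varepsilon_iv_i$ over non-decreasing vectors $v$ with $\sum v_i^2\leqslant1$. It is known that $E\{Q(J)^2\}=\sum_{i\leqslant|J|}1/i\leqslant1+\log(n)$ (Amelunxen *et al.*, 2014).

Let $2\leqslant N\leqslant n/2$ and $q=n/N$, and divide $(0,1]$ into the cells $I_j=((j-1)/N,j/N]$. We use the following quantities:

- $\xi_j$ is $q^{-1/2}$ times the largest absolute sum of consecutive errors $\varepsilon_i$ in $I_j$;
- $e_j^2=q^{-1}\sum_{x_i\in I_j}e(x_i)^2$, with $e_0=e_{N+1}=0$;
- $T_j$ is the total variation of $e$ on $I_j$;
- $V_j$ is the increase of $f_0$ over the closure of $I_j$ and its neighbouring cells.

Put $U_N^2=Q(I_1)^2+Q(I_N)^2+\sum\xi_j^2$. The $\xi_j$ are independent and, by Doob's inequality, have bounded fourth moments. The inequalities of Chebyshev and Markov give
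$$E(U_N^2)\leqslant C\{N+\log(n)\},\qquad\mathrm{pr}(U_N^2>CN)\leqslant C\log(n)/N. \tag{8}$$

*Lemma 3.* For all non-decreasing $f$ and $f_0$,
$$\langle\varepsilon,e\rangle\leqslant CU_N|e|+Cq^{1/2}\sum_j\xi_j\min(V_j,T_j).$$

*Proof.* Each cell contains a design point at which $|e(x_i)|\leqslant Ce_j$. By summation by parts, its contribution to $\langle\varepsilon,e\rangle$ is at most $Cq^{1/2}\xi_j(e_j+T_j)$. For an interior cell, comparing $f$ with its values at such points in the two neighbouring cells gives $T_j\leqslant2V_j+C(e_{j-1}+e_{j+1})$.

For the first cell write $f=\tilde f+o$, where $\tilde f=\max\{f,f_0(0)\}$. Both terms are non-decreasing, and both $o$ and $\tilde f-f_0$ are bounded pointwise in absolute value by $|f-f_0|$. The term $o$ contributes at most $Q(I_1)|e|$. The variation of $\tilde f-f_0$ on $I_1$ is at most $2V_1+Ce_2$. The last cell is treated in the same way.

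Use the better of the two bounds in each cell, and apply the Cauchy–Schwarz inequality with $q\sum e_j^2=|e|^2$. ∎

Let $X$ be the supremum of $\lambda(f)+|e|^2/4$ over non-decreasing $f$. Lemma 3 with $N=\lceil n^{1/3}\rceil$, together with $\sum V_j\leqslant6B$, gives
$$E(X)\leqslant Cn^{1/3}. \tag{9}$$

Next let $g$ be non-decreasing, and let $Q^2$ be the sum of $Q(J)^2$ over its $k(g)$ level blocks. Since $f-g$ is non-decreasing on each block,
$$\langle\varepsilon,e\rangle\leqslant Q(|e|+|g-f_0|)+|\langle\varepsilon,g-f_0\rangle|.$$
This is the tangent cone argument used by Bellec (2018), and it yields
$$E(X)\leqslant C\{k(g)\log(n)+|g-f_0|^2\}. \tag{10}$$

To remove $\sigma$, let $\Psi(t)$ be the prior mean of $\sigma^{-n}\exp\{-t/(2\sigma^2)\}$. The posterior for $f$ is proportional to $\Lambda(f)\,\Pi(\mathrm df)$, where
$$\Lambda(f)=\Psi\{|\varepsilon|^2-2\lambda(f)\}/\Psi(|\varepsilon|^2).$$

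*Lemma 4.* Fix $0<\delta\leqslant\frac12$, and let $n\rho_n^2\to\infty$. There is $\kappa>0$ such that the following statements hold with high probability over $\mathcal F(B)$.

(a) For all non-decreasing $f$, $\ \lambda-\delta|\lambda|\leqslant\log(\Lambda)\leqslant\max(\lambda+\delta|\lambda|,-\kappa n)$.

(b) The integral of $\Lambda$ over $\mathcal B(\rho_n)$ is within a factor $\exp(2n\rho_n^2)$ of $\Pi\{\mathcal B(\rho_n)\}$.

(c) $\Lambda(f)\|e\|_n^2\leqslant\exp(-n)$ whenever $\|e\|_n\geqslant C$.

*Proof.* The function $-2\Psi'(t)/\Psi(t)$ is a tilted mean of $\sigma^{-2}$. It is positive and non-increasing in $t$. If $\sigma$ is known it equals 1. Otherwise, by Laplace's method, its value at $t=nu$ tends to $1/u$ for each fixed $u$ near 1. So for small $\kappa$ it lies in $[1-\delta,1+\delta]$ when $|t/n-1|\leqslant8\kappa$, and in $[0,1+\delta]$ for larger $t$.

With high probability $|\varepsilon|^2/n$ is within $4\kappa$ of 1 and, by inequality (9), $\sup\lambda\leqslant2\kappa n$. Integrating $\Psi'/\Psi$ proves part (a).

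For the lower bound in part (b), apply Jensen's inequality to $\log(\Lambda)\geqslant-\frac32|\lambda|$. The prior average of $|\langle\varepsilon,e\rangle|$ over the ball has expectation at most $n^{1/2}\rho_n=o(n\rho_n^2)$. For the upper bound use $\Lambda\leqslant1+\exp(2\lambda)$, the identity
$$E\{\exp(t\lambda)\}=\exp\{t(t-1)|e|^2/2\} \tag{11}$$
and Markov's inequality.

For part (c), suppose that $|\varepsilon|^2\leqslant2n$. Then $\Psi(|\varepsilon|^2)\geqslant\exp(-Cn)$, whereas $\Psi(t)\leqslant(t/n)^{-n/2}$ for all $t$. If $\|e\|_n\geqslant3$, then $\|y-f\|_n\geqslant\|e\|_n/2$, so $\Lambda\leqslant\exp(Cn)(\|e\|_n/2)^{-n}$. ∎

### 4.2. Proof of theorem 1, parts (a) and (b)

In each part of the theorem the rate satisfies $\log(n)\leqslant nr_n^2=o(n)$ and
$$\Pi\{\mathcal B(Cr_n)\}\geqslant\exp(-Cnr_n^2). \tag{12}$$
For part (a), this follows from proposition 1 with $r=n^{-1/3}$ and $n^{1/6}\leqslant\tau\leqslant2n^{1/6}$. For part (b) it follows from proposition 2, since truncating $g$ at $\pm B$ increases neither $k(g)$ nor $\|g-f_0\|_n$. For part (c) it is proposition 3. By lemma 4, $\int\Lambda\,\mathrm d\Pi\geqslant\exp(-Cnr_n^2)$ with high probability.

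It is now enough to find a fixed $\delta$ with the following property. For every $M_n\to\infty$ there is $K_n\to\infty$ such that, with high probability,
$$\int_{\|e\|_n>M_nr_n}\exp(\lambda+\delta|\lambda|)\,\mathrm d\Pi\leqslant\exp(-K_nnr_n^2). \tag{13}$$
Indeed, part (a) of lemma 4 then gives $\Pi(\|e\|_n>M_nr_n\mid y)\leqslant1/n$, and part (c) gives $E(\|e\|_n^2\mid y)\leqslant M_n^2r_n^2+C/n$. Since $M_n$ is arbitrary, the posterior has rate $r_n$.

For parts (a) and (b) we bound the integrand by its maximum, in the spirit of Walker and Hjort (2001). By inequalities (9) and (10), $X\leqslant M_nnr_n^2$ with high probability. On the region of integration we then have $\lambda\leqslant-M_n^2nr_n^2/8$. This proves inequality (13) with $\delta=\frac12$. ∎

### 4.3. Proof of theorem 1, part (c)

The supremum over all monotone functions is too large for this part. We treat each value of $\tau$ at its own resolution, and use upper bounds on prior mass to exclude large values. The latter strategy follows Szabó *et al.* (2013) and Rousseau and Szabó (2017).

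Put $N_n=nr_n^2=n^{1/(2s+1)}$. Given $m$ and $\tau$, let $N=N(m,\tau)$ be the smallest power of 2 that is at least
$$\max[N_n,\ \min\{n^{1/3},(n\tau^2)^{1/(2m+2)}\}].$$
Put $h=1/N$ and $r=(N/n)^{1/2}=q^{-1/2}$. Then $h^s\leqslant r\leqslant3h$, and either $h\leqslant r$ or $\tau h^{m+1/2}\leqslant r$. Define
$$\omega_j=h^{-1/2}\sup_{x\in I_j}|W(x)-W\{(j-1)h\}|.$$
Under the prior the $\omega_j$ are independent copies of $\sup_{[0,1]}|W|$, so $\exp(3\omega_j^2/8)$ has a finite mean.

*Step 1: a local inverse inequality.* We claim that
$$\min(V_j,T_j)\leqslant C\{e_j+r(1+\omega_j)\}. \tag{14}$$
Put $t=\{e_j+r(1+\omega_j)\}/h$. Since $V_j\leqslant Ch$, we may assume that $t$ is less than a small constant. In particular $r<h$, so $\tau h^{m+1/2}\leqslant r$. By Taylor's formula, $w-w_0$ differs on $I_j$ from a polynomial $P$ of degree less than $\bar m$ by at most
$$\tau h^a\omega_j+Ch^{s-1}\leqslant Ct .$$

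Divide $I_j$ into $4\bar m$ equal parts. In every second part choose a design point at which $|e(x_i)|\leqslant Ce_j$. Apply the mean value theorem to successive disjoint pairs of these points. This gives $\bar m$ points, at least $h/(4\bar m)$ apart, at which $|f'-f_0'|\leqslant Ct$.

Because $f_0'\geqslant\exp(-B)$ and $t$ is small, $|w-w_0|\leqslant Ct$ at these points, and hence $|P|\leqslant Ct$ there. By Lagrange interpolation $|P|\leqslant Ct$ throughout $I_j$. Therefore $|w-w_0|\leqslant Ct$ and $|f'-f_0'|\leqslant Ct$ throughout $I_j$. This gives $T_j\leqslant Cth$ and proves inequality (14).

*Step 2: distant functions.* By inequality (8), with high probability $U_N^2\leqslant CN$ for all powers of 2 between $N_n$ and $2n^{1/3}$. On this event lemma 3 and inequality (14) give, for all $m$, $\tau$ and $f$,
$$\langle\varepsilon,e\rangle\leqslant CN^{1/2}(|e|+N^{1/2}+|\omega|),$$
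where $|\omega|^2=\sum\omega_j^2$. Hence $\lambda\leqslant-|e|^2/4+|\omega|^2/4+CN$. For every $\delta\leqslant\frac12$ it follows that
$$\lambda+\delta|\lambda|\leqslant-|e|^2/8+3|\omega|^2/8+CN.$$
Integrating over the prior, we obtain a constant $C_2$, free of $\delta$, such that
$$\int_{|e|^2>t}\exp(\lambda+\delta|\lambda|)\,\mathrm d\Pi_{m,\tau}\leqslant\exp(-t/8+C_2N),\qquad t>0. \tag{15}$$
The pairs $(m,\tau)$ with $N\leqslant M_nN_n$ therefore contribute at most $\exp\{-(M_n^2/8-C_2M_n)N_n\}$ to the integral (13).

*Step 3: large values of $\tau$.* Suppose that $N>M_nN_n$, and put $K=8(C_2+1)$. By inequality (15), the region $|e|^2>KN$ contributes at most $\exp(-N)$. The remaining region is $\mathcal B(K^{1/2}r)$.

The definition of $N$ now implies that $N\leqslant2(n\tau^2)^{1/(2m+2)}$, so $r\leqslant C\tau h^{m+1/2}$. Apply proposition 4 with $\ell$ a sufficiently large constant multiple of $h$. It gives
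$$\Pi_{m,\tau}\{\mathcal B(K^{1/2}r)\}\leqslant\exp(-c_1N),$$
where $c_1>0$ does not depend on $\delta$. By identity (11), the expectation of $\exp(\lambda+\delta|\lambda|)$ is at most $2\exp(\delta KN)$ on this ball.

Choose $\delta\leqslant c_1/(2K)$. After integration over the pairs $(m,\tau)$ concerned, these balls have total expected contribution at most $2\exp(-c_1M_nN_n/2)$. Markov's inequality completes the proof of inequality (13). ∎

## 5. Lower bounds

As in Castillo (2008), we show that a small ball has too little prior mass to receive posterior mass. The first step is to bound the probability of imitating a cluster of jumps.

*Lemma 5.* Fix $\theta\in\{0,1\}$ and let
$$f_0(x)=\theta x+\sum_{l=0}^{\bar m-1}1(x>\tfrac12+10^4l\rho^2).$$
If $\rho$ is sufficiently small and $n\rho^2\geqslant1$, then, for all $m\leqslant\bar m$ and $\tau>0$,
$$\Pi_{m,\tau}\{\mathcal B(\rho)\}\leqslant C\exp(-c\rho^{2-4m}/\tau^2).$$

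*Proof.* Let $f\in\mathcal B(\rho)$. Every half-open interval of length $\ell\geqslant2/n$ contains a design point at which $|f-f_0|\leqslant\rho(2/\ell)^{1/2}$.

Apply this with $\ell=32\rho^2$ on both sides of a jump point $t$. Then $f$ rises by at least $\frac12$, so $f'\geqslant1/(128\rho^2)$ somewhere within $32\rho^2$ of $t$. Apply it next to $(t+2000\rho^2,t+4000\rho^2]$ and $(t+6000\rho^2,t+8000\rho^2]$. Between the two points obtained there is a point at which $f'\leqslant1/(1000\rho^2)$.

Since $1000/128>\exp(2)$, there are points $p_0<\ldots<p_m$ and a constant $w_*$ such that $w(p_i)-w_*$ alternates in sign and has absolute value at least 1. These points lie in a fixed interval of length $C\rho^2$. All terms of the divided difference
$$w[p_0,\ldots,p_m]=\sum_i\frac{w(p_i)-w_*}{\prod_{j\neq i}(p_i-p_j)}$$
have the same sign. Keeping only the term with $i=0$, we obtain
$$|w[p_1,\ldots,p_m]-w[p_0,\ldots,p_{m-1}]|=(p_m-p_0)\,|w[p_0,\ldots,p_m]|\geqslant c\rho^{2-2m}.$$

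The two divided differences on the left are values of $w^{(m-1)}/(m-1)!$. Hence $W$ oscillates by at least $c\rho^{2-2m}/\tau$ on a fixed interval of length $C\rho^2$. The reflection principle gives the bound. ∎

*Proof of theorem 2.* Put $r_n=\{\log(n)/n\}^{1/3}$ and $\rho=c_*r_n$, and let $f_{0,n}$ be the function in lemma 5 with $\theta=1$. Every $m\in\mathcal M$ is at least 2.

If $\tau\leqslant\rho^{2-2m}$, lemma 5 bounds $\Pi_{m,\tau}\{\mathcal B(\rho)\}$ by $C\exp(-c\rho^{-2})$. If $\tau>\rho^{2-2m}$, proposition 4 with $\ell=C_1\rho$ bounds it by $(C\rho^{m-3/2})^{c/\rho}$. Thus, for large $n$,
$$\Pi\{\mathcal B(\rho)\}\leqslant\exp\{-c\rho^{-1}\log(1/\rho)\}\leqslant\exp(-c\,nr_n^2/c_*).$$

Proposition 2, applied to a rounded version of $f_{0,n}$, gives inequality (12) with constants that do not depend on $c_*$. By part (b) of lemma 4, with high probability
$$\Pi\{\mathcal B(\rho)\mid y\}\leqslant\exp\{(C+2c_*^2-c/c_*)nr_n^2\}.$$
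This tends to 0 when $c_*$ is small. ∎

*Proof of theorem 3.* Some interval $[\tau_0,\tau_1]$ with $\tau_0>0$ has positive prior probability. Proposition 1 therefore gives inequality (12) with $r_n=n^{-1/4}$. The upper bound follows from inequality (9), as in Section 4.2.

For the lower bound, lemma 5 with $\bar m=1$ and $\theta=0$ gives
$$\Pi\{\mathcal B(c_*n^{-1/4})\}\leqslant C\exp(-cn^{1/2}/c_*^2).$$
Part (b) of lemma 4 again completes the proof when $c_*$ is small. ∎

## Appendix A

We prove lemma 2. The partition is a balanced form of the adaptive partitions of Birman and Solomyak (1967).

Put $F(x)=f_0(x)+2r^2x$. For a closed interval $I$, let $\mu(I)$ be the increase of $F$ over $I\cap[0,1]$, and let $3I$ be the concentric interval of three times the length. Starting from $[0,1]$, bisect a dyadic interval $I$ whenever
$$|I|\,\mu(3I)>r^2 .$$
The interval $[0,1]$ is bisected, and the process stops because $\mu\leqslant2B+2$. Let $I_1,\ldots,I_N$ be the final intervals from left to right. Let $I_j^*$ be the tripled parent of $I_j$, which has length $6h_j$. The stopping rule gives
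$$\mu(I_j)\leqslant b_j<2\mu(I_j^*). \tag{16}$$
In particular $b_j\leqslant C$.

Suppose that a final interval $I$ had a neighbour of length at most $|I|/4$. The parent $P$ of that neighbour would satisfy $3P\subset3I$. Then $|I|\mu(3I)\geqslant|P|\mu(3P)>r^2$, and $I$ would have been bisected. This proves property (i).

Next we show that there is an absolute constant $C_3\geqslant1$ such that, for all $p\leqslant p'$,
$$\sum_{j=p}^{p'}b_j\leqslant C_3\{F(t_{p'})-F(t_{p-1})+b_p+b_{p'}\}. \tag{17}$$
Let $U=[t_{p-1},t_{p'}]$. Go through the indices $j\in[p,p']$ with $I_j^*\subset U$ in order of increasing $h_j$. Retain $j$ if $I_j^*$ is disjoint from the intervals $I_l^*$ already retained. By inequality (16), the sum of $b_l$ over retained indices is at most $2\mu(U)$.

Attach each $j\in[p,p']$ to an index $l$ as follows. If $I_j^*\subset U$, choose a retained $l$ with $h_l\leqslant h_j$ and $I_l^*\cap I_j^*\neq\emptyset$. Otherwise $I_j^*$ contains $I_p$ or $I_{p'}$, and we take $l=p$ or $l=p'$ accordingly. In every case $h_j\geqslant h_l/6$, and $I_j$ is within distance $12h_j$ of $I_l$.

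For a given $l$, at most 32 intervals of each dyadic length can satisfy these conditions. Summing a geometric series shows that the $b_j$ attached to $l$ total at most a constant multiple of $b_l$. This proves inequality (17). Taking $p=1$ and $p'=N$ gives property (ii).

Finally define
$$\phi_0=F(0)-2b_0,\qquad\phi_j=\max\{\phi_{j-1}+b_j/C_3,\ F(t_j)-2b_j\}.$$
If the second term gives the maximum, then $\phi_j\leqslant F(t_j)$. Otherwise, unwinding the recursion gives some $p\leqslant j$ for which
$$\phi_j=F(t_{p-1})-2b_{p-1}+C_3^{-1}\sum_{l=p}^jb_l\leqslant F(t_j)+b_j,$$
by inequality (17) and $b_p\leqslant2b_{p-1}$. Thus, for all $j$,
$$F(t_j)-2b_j\leqslant\phi_j\leqslant F(t_j)+b_j .$$
With inequality (16) this gives $b_j/C_3\leqslant\phi_j-\phi_{j-1}\leqslant6b_j$, which is property (iii). Property (iv) follows from the same bounds and $|F-f_0|\leqslant2r^2\leqslant2b_j$. ∎
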